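# Linear Convergence of MASAGA by a Single Induction

Claude

*Autonomous unpublished manuscript*

**Abstract.** We revisit the linear convergence theorem for MASAGA, the Riemannian version of SAGA due to Babanezhad, Laradji, Shafaei, and Schmidt. We replace its Lyapunov analysis by a short induction on distances to the optimum. This gives the same step size and rate, with a smaller leading constant. One correction is unavoidable. The original proof treats parallel transport as path-independent, and we show that the theorem as printed is false. We prove it for MASAGA under the smoothness inequality that the original proof actually uses, which always holds once the smoothness constant is large enough. The same induction proves it under the printed hypotheses when stored gradients are transported directly to the current iterate.

**Keywords:** Variance Reduction · Riemannian Manifold · Parallel Transport.

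## 1 Introduction

Many learning problems ask for the minimizer of an average of losses over a curved parameter space,

$$\min_{x\in\mathcal X\subseteq\mathcal M} f(x)=\frac1n\sum_{i=1}^n f_i(x).$$

Here $\mathcal X$ is a geodesically convex subset of a Riemannian manifold $\mathcal M$, the $f_i$ are smooth, and $f$ is strongly convex.

Two families of variance-reduced methods solve this problem at a linear rate. The first recomputes full gradients and includes Riemannian SVRG [10,11] and its loopless variant [6]. The second stores one gradient per function, as SAGA [5] does in Euclidean space. MASAGA [1] belongs to the second family, and keeps its memory in the tangent space of the starting point $x_0$.

The analysis in [1] follows the usual pattern for memory-based methods [5,9]. It defines the error of the stored gradients, adds a multiple of this error to the squared distance, and solves for a weight that makes the sum contract. The recent short Euclidean proofs of Fareed and Lodhi [7] and Zhu *et al.* [13] also construct Lyapunov functions. The argument closest to ours is that of Demidovich *et al.* [6] for loopless SVRG. Their Lyapunov function combines the distances from the iterate and from a single snapshot to the optimum.

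We use neither a Lyapunov function nor a recursion for gradient errors. We check by induction that the iterate satisfies the desired bound, and that every point where a stored gradient was computed satisfies $\alpha$ times that bound. Induction against a geometric sequence is a familiar device for delayed gradient methods [8], and bounding the variance by distances goes back to Zhang *et al.* [11]. No lemma of [1] is used.

**What is proved.** Theorem 1 of [1] is false as printed, so we do not prove that literal statement. We prove its conclusion, with its step size and rate, in two cases:

- for MASAGA, when $L$ satisfies the inequality (S) below, which the proof in [1] uses without stating it;
- under the printed hypotheses, when stored gradients are transported directly instead of through $x_0$.

If transport is path-independent, as [1] implicitly assumes, both cases are exactly the original setting.

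Section 2 collects the background. Section 3 gives the proof and extends it to non-uniform sampling. Section 4 gives the counterexample, on which the proof does not depend.

## 2 Preliminaries

In this section we fix notation, derive the one geometric inequality we need, and recall the algorithm.

### 2.1 Riemannian Manifold

We write $\mathrm d$ for the distance, $\mathrm{Exp}$ for the exponential map, and $\mathrm{Log}$ for its inverse. Any two points of $\mathcal X$ are joined by a unique shortest geodesic, which lies in $\mathcal X$ and depends smoothly on its endpoints. Parallel transport along it is a linear isometry, denoted $\Gamma_y^x$. Suppose that $\mathcal X$ has diameter at most $D$ and sectional curvature at least $K_{\min}$, and set

$$\kappa=D\sqrt{\max\{-K_{\min},0\}},\qquad \zeta=\kappa\coth\kappa\ge1\quad(\zeta=1\text{ if }\kappa=0).$$

Fix $x^*\in\mathcal X$ and let $\delta(x)=\mathrm d^2(x,x^*)$. The following classical comparison replaces the triangle bound of Zhang and Sra [12] quoted in [1]. We include the standard proof, as in [3].

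**Lemma 1.** *If the geodesic $\mathrm{Exp}_x(sp)$, $0\le s\le1$, lies in $\mathcal X$, then*

$$\delta(\mathrm{Exp}_x(p))\le\delta(x)-2\langle p,\mathrm{Log}_x(x^*)\rangle+\zeta\|p\|^2.$$

*Proof.* Since $\nabla\delta(x)=-2\,\mathrm{Log}_x(x^*)$, by Taylor's formula it suffices to show that $\mathrm{Hess}\,\delta\le2\zeta$ on $\mathcal X$. Let $c:[0,1]\to\mathcal X$ be the geodesic from $x^*$ to $y$, and extend a unit vector $q$ at $y$ to a parallel field along $c$. Let $\sigma(s)=\sinh(\kappa s)/\sinh\kappa$, or $\sigma(s)=s$ if $\kappa=0$.

The curve $c_\tau(s)=\mathrm{Exp}_{c(s)}(\tau\sigma(s)q)$ has energy $\int_0^1\|c_\tau'\|^2\ge\delta(\mathrm{Exp}_y(\tau q))$, with equality at $\tau=0$. Comparing second derivatives by the second variation formula [2, Ch. 9], with $R$ the curvature tensor, gives

$$\tfrac12\mathrm{Hess}\,\delta(q,q)\le\int_0^1\!\big(\sigma'^2-\sigma^2\langle R(q,c')c',q\rangle\big)\le\int_0^1\!\big(\sigma'^2+\kappa^2\sigma^2\big)=\sigma(1)\sigma'(1)=\zeta.\qquad\square$$

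### 2.2 Smoothness and Convexity on Manifold

A function $f$ is geodesically $L$-smooth, respectively $\mu$-strongly convex, if for all $x,y\in\mathcal X$,

$$\|\nabla f(x)-\Gamma_y^x\nabla f(y)\|\le L\,\mathrm d(x,y),\qquad f(y)\ge f(x)+\langle\nabla f(x),\mathrm{Log}_x(y)\rangle+\tfrac\mu2\mathrm d^2(x,y).$$

Suppose both hold and $\nabla f(x^*)=0$. Take $y=x^*$ in the first inequality, and add the second for the pairs $(x,x^*)$ and $(x^*,x)$. We obtain

$$\|\nabla f(x)\|^2\le L^2\delta(x),\qquad\langle\nabla f(x),\mathrm{Log}_x(x^*)\rangle\le-\mu\,\delta(x).\tag{1}$$

In particular $\mu\le L$, apart from the trivial case $\mathcal X=\{x^*\}$.

### 2.3 MASAGA Algorithm

Let $\phi_j^t$ be the point at which the stored gradient of $f_j$ was computed, and let $P_y^x$ be the map that carries a gradient from $y$ to $x$.

**Algorithm 1.** Set $\phi_j^0=x_0$ for all $j$. For $t=0,1,2,\dots$

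1. Draw $i_t$ uniformly from $\{1,\dots,n\}$, independently of the past.
2. With $m_j=P_{\phi_j^t}^{x_t}\nabla f_j(\phi_j^t)$, set $\nu_t=\nabla f_{i_t}(x_t)-m_{i_t}+\frac1n\sum_jm_j$.
3. Set $x_{t+1}=\mathrm{Exp}_{x_t}(-\eta\nu_t)$.
4. Set $\phi_{i_t}^{t+1}=x_t$, and $\phi_j^{t+1}=\phi_j^t$ for $j\ne i_t$.

*MASAGA* is the choice $P_y^x=\Gamma_{x_0}^x\Gamma_y^{x_0}$, and its memory is $M^t[j]=\Gamma_{\phi_j^t}^{x_0}\nabla f_j(\phi_j^t)$. We call the choice $P_y^x=\Gamma_y^x$ the *direct variant*. It also evaluates one gradient per step, but needs $n$ transports.

## 3 Optimization on Manifold with MASAGA

We work in the setting of [1]:

1. The $f_i$ are geodesically $L$-smooth.
2. Their average $f$ is geodesically $\mu$-strongly convex.
3. The set $\mathcal X$ contains $x_0$ and the optimum $x^*$, where $\nabla f(x^*)=0$.
4. The set $\mathcal X$ is as in Section 2.1.

As is implicit in [1], a bound at time $t$ presumes that the first $t$ steps stay in $\mathcal X$. Remark 2 treats runs that may leave it.

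For MASAGA, the constant $L$ must also be valid along the route that gradients actually take:

$$\|\nabla f_i(x)-\Gamma_{x_0}^x\Gamma_{x^*}^{x_0}\nabla f_i(x^*)\|\le L\,\mathrm d(x,x^*)\qquad\text{for all }i\text{ and all }x\in\mathcal X.\tag{S}$$

The proof in [1] uses (S) in its bounds on both $\mathbb E\|\nu_t\|^2$ and $\mathbb E[\Psi_{t+1}]$. It obtains (S) from Assumption 1 by identifying $\Gamma_{x_0}^x\Gamma_{x^*}^{x_0}$ with $\Gamma_{x^*}^x$.

For MASAGA under (S), and for the direct variant without it, we have

$$\|\nabla f_i(x)-P_y^x\nabla f_i(y)\|^2\le L^2\big(\mathrm d(x,x^*)+\mathrm d(y,x^*)\big)^2\le2L^2\big(\delta(x)+\delta(y)\big).\tag{2}$$

For MASAGA, add and subtract $P_{x^*}^x\nabla f_i(x^*)=P_y^xP_{x^*}^y\nabla f_i(x^*)$, and apply (S) at $x$ and at $y$. For the direct variant, use Assumption 1 and the triangle inequality.

### 3.1 Convergence Analysis

**Theorem 1.** *Under Assumptions 1–4, run either MASAGA with (S) in force, or the direct variant. For any $\alpha>1$, let*

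$$\rho=\min\Big\{\frac{\mu^2}{8(1+\alpha)\zeta L^2},\ \frac1n-\frac1{\alpha n}\Big\},\qquad\eta=\frac{2\mu+\sqrt{\mu^2-8\rho(1+\alpha)\zeta L^2}}{4(1+\alpha)\zeta L^2}.$$

*Then*

$$\mathbb E\big[\mathrm d^2(x_t,x^*)\big]\le(1-\rho)^t\,\mathrm d^2(x_0,x^*).$$

These are the $\rho$ and $\eta$ of [1, Theorem 1]. The bound there has the larger constant

$$\Upsilon^0=\mathrm d^2(x_0,x^*)+2\alpha\zeta\eta^2\sum_{i=1}^n\|\nabla f_i(x_0)-\Gamma_{x^*}^{x_0}\nabla f_i(x^*)\|^2.$$

*Proof.* Let $B=(1+\alpha)\zeta L^2$. Since $\eta\le3\mu/(4B)$, we have $2\mu\eta\le1$, and expanding $(4B\eta-2\mu)^2=\mu^2-8\rho B$ gives

$$2\mu\eta-2B\eta^2-\rho=\frac{3\mu^2}{8B}\ge\frac23B\eta^2\ge\zeta L^2\eta^2.\tag{3}$$

Let $r_t=(1-\rho)^t\delta(x_0)$. We show by induction that

$$\mathbb E\,\delta(x_t)\le r_t\qquad\text{and}\qquad\mathbb E\,\delta(\phi_i^t)\le\alpha r_t\ \text{ for all }i.\tag{4}$$

This is clear for $t=0$. Assume it for $t$. The point $\phi_i^t$ is replaced by $x_t$ with probability $1/n$, so

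$$\mathbb E\,\delta(\phi_i^{t+1})\le\Big(1-\frac1n\Big)\alpha r_t+\frac{r_t}n\le\alpha r_{t+1}.$$

Given the past, $\nu_t$ has mean $\nabla f(x_t)$ and the same variance as $\nabla f_{i_t}(x_t)-m_{i_t}$. Hence, by (1), (2), and (4),

$$\mathbb E\|\nu_t\|^2\le\mathbb E\|\nabla f(x_t)\|^2+\frac1n\sum_i\mathbb E\|\nabla f_i(x_t)-m_i\|^2\le L^2r_t+2(1+\alpha)L^2r_t.$$

Lemma 1 with $p=-\eta\nu_t$, together with (1) and (3), now gives

$$\mathbb E\,\delta(x_{t+1})\le(1-2\mu\eta)\,\mathbb E\,\delta(x_t)+\zeta\eta^2\,\mathbb E\|\nu_t\|^2\le\big(1-2\mu\eta+\zeta L^2\eta^2+2B\eta^2\big)r_t\le r_{t+1}.\qquad\square$$

**Corollary 1.** *With $\alpha=2$, we have $\mathbb E[\mathrm d^2(x_T,x^*)]\le\epsilon$ as soon as*

$$T\ge\max\Big\{2n,\ \frac{24\zeta L^2}{\mu^2}\Big\}\log\frac{\mathrm d^2(x_0,x^*)}{\epsilon}.$$

*Remark 1 (condition (S) only constrains the choice of $L$).* Let

$$H=\sup_{x\in\mathcal X\setminus\{x^*\}}\frac{\|\Gamma_{x_0}^x\Gamma_{x^*}^{x_0}-\Gamma_{x^*}^x\|}{\mathrm d(x,x^*)}.$$

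The operator in the numerator is smooth in $x$, vanishes at $x^*$, and has norm at most 2. So $H$ is finite. If the $f_i$ are $L_0$-smooth, the triangle inequality gives (S) for every

$$L\ge L_0+H\max_i\|\nabla f_i(x^*)\|.$$

Thus Assumptions 1–4 alone imply that MASAGA converges linearly with a suitable constant step size. No enlargement of $L_0$ is needed if transport is path-independent, or if every $\nabla f_i(x^*)$ vanishes. A similar product of transport error and gradient norm appears in the SVRG analysis of Sato *et al.* [10].

*Remark 2 (runs that leave $\mathcal X$).* Let $\chi_t$ be the indicator that the first $t$ steps lie in $\mathcal X$. It is determined before $i_t$ is drawn, and $\chi_{t+1}\le\chi_t$. The right side of Lemma 1 is nonnegative because $\zeta\ge1$. We may therefore insert $\chi_t$ into every time-$t$ expectation in the proof. This gives $\mathbb E[\chi_t\,\delta(x_t)]\le r_t$ with no assumption on the iterates.

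### 3.2 MASAGA with Non-uniform Sampling

The same induction gives the corrected form of [1, Theorem 2], again with a smaller constant. Suppose that $f_i$ satisfies Assumption 1 and (S) with its own constant $L_i>0$. Let $L=\max_iL_i$, $\bar L=\frac1n\sum_iL_i$, and $\gamma=\min_iL_i/\bar L$. Draw $i$ with probability $L_i/(n\bar L)$, and replace $\nu_t$ by $\tilde\nu_t=(\bar L/L_{i_t})\nu_t$, which again has conditional mean $\nabla f(x_t)$.

**Theorem 2.** *For $\alpha>1$, let $B=\zeta(\bar L+\alpha L)\bar L/\gamma$ and*

$$\rho=\min\Big\{\frac{\gamma\mu^2}{8(1+\alpha)\zeta L\bar L},\ \frac\gamma n-\frac\gamma{\alpha n}\Big\},\qquad\eta=\frac{2\mu+\sqrt{\mu^2-8\rho B}}{4B}.$$

*Then MASAGA with this sampling satisfies $\mathbb E[\mathrm d^2(x_t,x^*)]\le(1-\rho)^t\,\mathrm d^2(x_0,x^*)$.*

*Proof.* We prove (4) again. Each stored point is replaced with probability at least $\gamma/n$, which gives the step for $\phi_i^t$. Put

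$$a_i=\nabla f_i(x_t)-P_{x^*}^{x_t}\nabla f_i(x^*),\qquad b_i=m_i-P_{x^*}^{x_t}\nabla f_i(x^*).$$

Since $\nabla f(x^*)=0$, we have $\nu_t=a_{i_t}-(b_{i_t}-\bar b)$, where $\bar b$ is the average of the $b_i$. By (S) and (4), $\mathbb E\|a_i\|^2\le L_i^2r_t$ and $\mathbb E\|b_i\|^2\le\alpha L_i^2r_t$. Using $\bar L/L_i\le1/\gamma$ and $\sum_i\|b_i-\bar b\|^2\le\sum_i\|b_i\|^2$, we get

$$\mathbb E\|\tilde\nu_t\|^2\le\frac2n\sum_i\Big(\frac{\bar L}{L_i}\mathbb E\|a_i\|^2+\frac1\gamma\mathbb E\|b_i\|^2\Big)\le2\Big(\bar L^2+\frac{\alpha L\bar L}\gamma\Big)r_t\le\frac{2B}\zeta r_t.$$

We still have $2\mu\eta\le1$, because $B\ge2\bar L^2\ge2\mu^2$. Lemma 1, (1), and the equality in (3) give $\mathbb E\,\delta(x_{t+1})\le(1-2\mu\eta+2B\eta^2)r_t\le r_{t+1}$. $\square$

## 4 Counterexample: Condition (S) cannot be dropped

A gradient that travels through $x_0$ arrives slightly rotated. If the gradient is large, the error is significant even on an almost flat manifold. A related interplay between curvature, smoothness, and gradient size appears in [4, Proposition 51], where it is credited to Petrunin.

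**Theorem 3.** *There is an instance with $n=2$ that satisfies Assumptions 1–4, and a time $t$, such that MASAGA with the parameters of Theorem 1 stays in $\mathcal X$ for $t$ steps and*

$$\mathbb E[\mathrm d^2(x_t,x^*)]>(1-\rho)^t\,\Upsilon^0.$$

*The manifold is complete with bounded curvature, and both $f_i$ are $L$-smooth and $\mu$-strongly convex on all of it.*

*Proof.* **The instance.** On $\mathbb R^2$ with coordinates $(u,v)$, let $x_0=(0,0)$, $x^*=(1,1)$, and

$$f=\tfrac12(u-1)^2+(v-1)^2,\qquad f_\pm=f\pm u/\varepsilon,\qquad\mathcal X=\{f\le2\}.$$

Fix a smooth $\beta$ with compact support in $(0,\frac12)$ such that $0\le\beta\le1$ and $\int\beta=\frac14$. Let $\psi$ be a smooth compactly supported function with $|\psi'|\le1$, to be chosen later. Then $Q=v\beta(v)\psi(u/v)$, extended by zero, is smooth and compactly supported, and $Q_u=\beta(v)\psi'(u/v)\in[-1,1]$. We use the complete metric

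$$du^2+e^{2\varepsilon Q}dv^2.$$

Its orthonormal frame $e_1=\partial_u$, $e_2=e^{-\varepsilon Q}\partial_v$ satisfies

$$\nabla u=e_1,\qquad\nabla_pe_1=\varepsilon Q_ue^{\varepsilon Q}\,dv(p)\,e_2.\tag{5}$$

Keep $\psi$ fixed and let $\varepsilon\to0$. The metric converges smoothly to the Euclidean one, so the curvature tends to zero and $\zeta\to1$. By (5), in this frame

$$\mathrm{Hess}\,f_\pm=\mathrm{diag}(1,\,2\pm Q_u)+O(\varepsilon)$$

uniformly on $\mathbb R^2$. For small $\varepsilon$ we may therefore take $\mu=\frac12$ and $L=4$.

By strong convexity, geodesics with endpoints in $\mathcal X$ stay in $\mathcal X$ and have uniformly bounded length. On bounded sets, $\mathrm{Exp}_x$ is $C^1$-close to $p\mapsto x+p$. These geodesics are thus unique and depend smoothly on their endpoints, and Assumptions 1–4 hold.

Take $\alpha=\pi$. Then

$$\eta\to\bar\eta=\frac1{64(1+\pi)},\qquad\rho\to\bar\rho=\frac1{512(1+\pi)},$$

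and $\Upsilon^0\le(1+4\alpha\zeta\eta^2L^2)\,\delta(x_0)\le3$ for small $\varepsilon$.

**The flat run.** Let $\bar x_t=(\bar u_t,\bar v_t)$ be the iterates for the Euclidean metric with step size $\bar\eta$. The terms $\pm u/\varepsilon$ cancel in $\nu_t$. The errors $z_t=\bar u_t-1$ (with $\lambda=1$) and $z_t=\bar v_t-1$ (with $\lambda=2$) obey

$$z_0=-1,\qquad z_{t+1}=(1-\lambda\bar\eta)z_t+\tfrac12\lambda\bar\eta\,(z_s-z_{s'}),$$

where $s,s'\le\max\{t-1,0\}$ are the times of the two stored points. By induction $|z_t|\le1$, so the run stays in $[0,2]^2$, which lies in the interior of $\mathcal X$. By Theorem 1, $\bar x_t\to x^*$ in mean square.

The recursion also shows that, for every sequence of draws, $z_t$ is a rational polynomial in $\bar\eta$ with leading term $-(-\lambda\bar\eta)^t$. Take distinct times $s,t\ge1$, possibly on different sequences of draws. Then $\bar u_t\bar v_s-\bar u_s\bar v_t$ has leading coefficient $\pm(2^s-2^t)\ne0$. Since $\bar\eta$ is transcendental, we conclude that $\bar v_t\ne0$ and $\bar u_t/\bar v_t\ne\bar u_s/\bar v_s$.

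Fix $T\ge1$. Only finitely many ratios occur up to time $T$, so we can choose $\psi$ such that, for every sequence of draws,

$$\psi'(\bar u_t/\bar v_t)=0\quad(1\le t<T),\qquad\psi'(\bar u_T/\bar v_T)=1.$$

**The curved run.** By (5), $\Gamma_x^{x_0}e_1=(\cos\theta,\sin\theta)$, where $\theta=\varepsilon\int Q_ue^{\varepsilon Q}dv$ along the geodesic from $x_0$ to $x$. This geodesic converges to a straight segment as $\varepsilon\to0$. Hence, uniformly on $\mathcal X$,

$$\Gamma_x^{x_0}\nabla(u/\varepsilon)-(1/\varepsilon,0)\longrightarrow(0,V(x)),\qquad V(u,v)=\psi'(u/v)\int_0^v\beta,$$

with $V=0$ for $v\le0$. The constant vectors $\pm(1/\varepsilon,0)$ cancel in $\Gamma_{x_t}^{x_0}\nu_t$, and $V(\bar x_t)=0$ for $t<T$. By induction on $t$, for each sequence of draws,

$$x_t\to\bar x_t\quad(t\le T),\qquad x_{T+1}\to\bar x_{T+1}\mp\bar\eta\,(0,V(\bar x_T)),$$

where the sign is determined by $i_T$. All these limits satisfy $f\le\frac12+(1+\bar\eta/4)^2<2$, so the first $T+1$ steps stay in $\mathcal X$ for small $\varepsilon$.

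Finally, $|V|\le\frac14$, and $V(\bar x_T)=\frac14$ whenever $\bar v_T\ge\frac12$. Since the flat run converges to $(1,1)$ in mean square,

$$\lim_{T\to\infty}\ \lim_{\varepsilon\to0}\ \mathbb E\,\delta(x_{T+1})=\frac{\bar\eta^2}{16}>0.$$

On the other hand, $\limsup_{\varepsilon\to0}(1-\rho)^{T+1}\Upsilon^0\le3(1-\bar\rho)^{T+1}$, which tends to zero with $T$. Choosing $T$ large and then $\varepsilon$ small proves the claim with $t=T+1$. $\square$

The list of assumptions in [1] says "$L$-Lipschitz continuous" where its theorem says "$L$-smooth". Requiring both on $\mathcal X$ does not rescue the statement. Multiplying all distances by $k$ leaves the iterates and the violation unchanged, while dividing $L$ and $\mu$ by $k^2$ and gradient norms only by $k$. For small $k$ we then have $\|\nabla f_i\|\le L$ on $\mathcal X$.

## 5 Conclusion

The linear rate of MASAGA follows from one induction on the distances from the iterate and the stored points to the optimum. The argument keeps the step sizes and rates of [1] for both sampling schemes, and removes the memory term from the leading constant. When the memory is kept at $x_0$, smoothness must be measured along the route through $x_0$, and without this correction the printed bound can fail. Direct transport needs no correction but costs $n$ transports per step. We leave open whether a memory-based method can achieve the uncorrected bound with a constant number of transports per step.
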